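# A Doubly Exponential Lower Bound for a Globally Convergent Interior Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case complexity of the primal-dual interior point algorithm of Akrotirianakis and Rustem, in exact arithmetic and with exact Hessians. For an Armijo constant below $1/2$ and almost every centrality tolerance, we construct linear programs on which accuracy $\varepsilon$ requires $\exp(\varepsilon^{-a})$ iterations, with $a>0$ fixed. The feasible set does not depend on $\varepsilon$, the data have $O(\log(1/\varepsilon))$ bits, and the starting point is feasible and almost exactly central. The iteration count is therefore doubly exponential in the input length, in fixed dimension. The same bound in $\varepsilon$ holds for non-degenerate strongly convex quadratic programs. For linear programs with $n$ variables and a feasible, well-centred start, we prove an upper bound $\exp((n/\varepsilon)^{O(1)})$, which becomes polynomial in $n$ and $\log(1/\varepsilon)$ if each barrier reduction is limited to a constant factor.

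**Key Words:** Primal-dual interior point methods, barrier parameter, dual step-size, iteration complexity, lower bounds.

## 1 Introduction

In this paper we ask how far the global convergence theorem of Akrotirianakis and Rustem [1] can be strengthened to a complexity bound. Their algorithm combines an Armijo search in the primal variables with a version of the dual step-size rule of Yamashita [11] and Yamashita and Yabe [12]. Its barrier reduction rule contains a factor $0.95^k$, where $k$ counts the inner iterations performed so far. A slow subproblem is therefore followed by an exponentially smaller barrier parameter.

We show that this feedback can dominate the running time, even on linear programs. From an almost exactly central point, the algorithm first behaves well while $k$ grows. It eventually divides the barrier parameter by a factor $R$ which is a power of $1/\varepsilon$. The next subproblem takes $\Omega(\sqrt R)$ iterations, and the one after it takes $\exp(\Omega(\sqrt R))$. The objective error exceeds $\varepsilon$ throughout, so a different final stopping test would not help. The result assumes exact arithmetic, exact Hessians and an Armijo constant below $1/2$, and it excludes a null set of centrality tolerances.

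The closest earlier results are of three kinds. First, Wächter and Biegler [10] and Leyffer [8] give non-convex examples on which certain interior point methods fail to converge to a stationary point. In our examples the algorithm does converge. Second, Allamigeon *et al.* [2], [3] prove lower bounds that are exponential in the dimension for broad classes of path-following methods. Their inputs have exponential length, and their bounds are compatible with polynomial running time. Ours concerns one algorithm, but is doubly exponential in the input length. Third, polynomial upper bounds for linear programming are known for long-step barrier methods (see den Hertog [4]) and for the step-size rule P of Kojima *et al.* [7]. Hamad and Hinder [6] obtain a bound polynomial in the reciprocal of the barrier parameter for a backtracking method on convex problems. Our example excludes any bound polynomial in $1/\varepsilon$ for the algorithm of [1].

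Two devices in the construction come from earlier work. Repeated redundant constraints were used by Deza *et al.* [5] to shape the central path. An oscillation sustained by a fixed fraction-to-the-boundary step underlies Mascarenhas's counterexample for affine scaling [9].

Section 2 states the algorithm for linear programs. Section 3 constructs a building block, and section 4 proves that it stalls the inner iterations in the presence of other blocks. Section 5 contains the lower and upper bounds, and section 6 concludes.

## 2 Basic Iteration on Linear Programs

Consider
$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}$$
where $x\in\Re^n$ and $A$ has full row rank. A point $(x,y,z)$ is *feasible* if $Ax=b$, $A^Ty+z=c$ and $x,z>0$. From such a point the algorithm of [1] remains feasible. It never increases its penalty parameter or switches merit functions, and the exact Hessian of its augmented Lagrangian vanishes on $\ker A$. It therefore reduces to the following iteration.

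Write $w_i=x_iz_i$, $u_i=\Delta x_i/x_i$ and $\zeta=z+\Delta z$. For the barrier parameter $\mu$, the Newton direction is defined by
$$A\Delta x=0,\qquad c-\zeta\in\operatorname{range}A^T,\qquad x_i\zeta_i=\mu-w_iu_i. \tag{2}$$

The primal step is $x^+=x+\alpha\Delta x$. The first trial is the largest $\alpha\le1$ with $\alpha u_i\ge-\gamma$ for all $i$. It is multiplied by $\beta$ until Armijo's rule, with constant $\rho$, holds for $\Phi(x)=c^Tx-\mu\sum\log x_i$. Since $\nabla\Phi^T\Delta x=-\sum w_iu_i^2$, that rule reads
$$\mu\sum_i\psi(\alpha u_i)\le(1-\rho)\,\alpha\sum_iw_iu_i^2,\qquad \psi(v)=v-\log(1+v). \tag{3}$$
We shall use the bound $\psi(v)\le v^2/(2\min\{1,1+v\})$.

The dual step-size is the largest $\alpha_z\in[0,1]$ such that, for all $i$,
$$\min\{m\mu/2,\ x_i^+z_i\}\ \le\ x_i^+(z_i+\alpha_z\Delta z_i)\ \le\ \max\{2M\mu,\ x_i^+z_i\}. \tag{4}$$
In particular, $\alpha_z=0$ if some index has $x_i^+z_i<m\mu/2$ and $\Delta z_i<0$.

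The inner iterations end when $\|w-\mu e\|\le\eta\mu$, where $e$ is the vector of ones. With $k$ the total number of inner iterations so far, the next barrier parameter is
$$\mu^{l+1}=\min\{\phi\,\mu^l,\ 0.01\,\phi^{\,k+j\sigma}\|w\|\}. \tag{5}$$
Here $(\phi,j)=(0.95,0)$ if $\|w-\mu^le\|>0.1\eta\mu^l$. Otherwise $\phi=0.85$, with $j=2$ if $\mu^l<10^{-4}$ and $j=1$ if not. Before outer iteration $l$, the algorithm stops if $\|w-\mu^le\|\le\varepsilon(1+\|(x,y,z)\|)$.

**Assumptions:**

**B1:** Arithmetic is exact. The parameters $\gamma,\beta,\eta\in(0,1)$, $\rho\in(0,1/2)$ and $\sigma>0$ are fixed.

**B2:** Either $m\in(0,1]$ and $M\ge1$ are constants, as in the experiments of [1], or they are set at the start of each outer iteration to the extreme values allowed by [1, (34)–(35)],
$$m=\min\{1,\ (1-\gamma)(1-\gamma M_0^{-\mu})\min_iw_i/\mu\},\qquad M=\max\{1,\ \max_iw_i/\mu\},$$
with $M_0\ge1$. In both cases they stay fixed while $\mu$ is fixed.

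In the second case $m=1$ whenever $\min_i w_i/\mu$ is large, and we use $m=1$ in the construction.

The inner iteration is invariant under positive diagonal scaling of $x$, and under multiplication of $c,y,z,\mu$ by a common factor. We write $C$ for positive constants that may change from line to line.

## 3 Description of the Example

### 3.1 The building block

Let $I,J$ be disjoint finite sets, let $\lambda_a>0$ and $g_a$ be given for $a\in I\cup J$, and suppose that $\sum_Ig_a=\sum_Jg_a=0$. Let $N,Q$ be large integers and put
$$\ell^\circ=(1,\ 1-\gamma,\ (1-\gamma)/\gamma).$$
For a triple $v$, write $v_{[a]}=v_1+v_2$ if $a\in I$, and $v_{[a]}=v_3$ if $a\in J$.

The block has a free variable $t$ and variables $p_{a1},\dots,p_{aN}$, with mean $p_a$, for each $a$. Its objective is $\sum_{a,j}\lambda_ap_{aj}$, and its constraints are
$$\begin{aligned}
&\ell_1=\ell_1^\circ+\textstyle\sum_Ig_ap_a+t\ge0,\\
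&\ell_2=\ell_2^\circ+\textstyle\sum_Ig_ap_a-t\ge0,\\
&\ell_3=\ell_3^\circ+\textstyle\sum_Jg_ap_a+t\ge0,\\
&p_{aj}\ge0,\qquad q_{aj}=1+Q_a-p_{aj}\ge0.
\end{aligned} \tag{6}$$
Each constraint $q_{aj}\ge0$ is repeated $Q$ times, and $Q_a=Q/(1+g_a(1/\ell^\circ)_{[a]}/N)$.

The feasible set is bounded, and the optimal value $0$ is attained at $p=0$, $t=0$. The choice of $Q_a$ and the identity
$$1/\ell_1^\circ+1/\ell_3^\circ=1/\ell_2^\circ \tag{7}$$
make $p=e$, $t=0$ the analytic centre. To obtain the form (1), take as variables all the slacks in (6), divided by their values at this centre. The centre is then $x=e$, so $e\in\operatorname{range}A^T$. Denote the resulting cost vector by $\bar c\ge0$.

By scale invariance we may compute with the unscaled slacks. All points below are *symmetric*: copies of a variable have equal values and equal multipliers. The algorithm preserves symmetry.

Let $z_a,\bar z_a,z_1,z_2,z_3$ be the multipliers of $p_a,q_a,\ell_1,\ell_2,\ell_3$. Dual feasibility is
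$$z_a-Q\bar z_a+g_az_{[a]}/N=\lambda_a,\qquad z_1+z_3=z_2. \tag{8}$$
The same equations hold for $\zeta$. Substitution of (2) gives
$$W_a\Delta p_a=-\lambda_a+\mu\Big(\frac1{p_a}-\frac Q{q_a}\Big)+\frac{g_a}N\zeta_{[a]},\qquad \zeta_1+\zeta_3=\zeta_2, \tag{9}$$
where $W_a=z_a/p_a+Q\bar z_a/q_a$.

### 3.2 Planned steps

The block will start near its analytic centre, with all products $w_i$ near a large number $\nu$, while $\mu$ is small. Here we define a sequence of planned steps in the limit $N,Q,\nu\to\infty$, $\mu\to0$. Lemma 3 will show that the algorithm follows them.

Put
$$s=\frac{\ell_1+\ell_2}2,\qquad \omega=\frac{\ell_1-\ell_2}{2s},\qquad \hat z_i=\frac{z_i}\mu .$$
Let $\vartheta>0$ be a small number depending only on $\gamma$, to be fixed in Lemma 4. Set
$$\omega_*=\frac\gamma{2-\gamma},\quad \delta_*=\frac{\min\{\omega_*,1-\omega_*\}}2,\quad \kappa=\frac{(1-\gamma)\vartheta}2,\quad \alpha_*=\frac{\gamma^2m}{12}.$$
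The aim is to reach, after $T$ steps, a point with
$$\big||\omega|-\omega_*\big|<\delta_*,\quad \frac{\hat z_3}{\hat z_1}<\vartheta,\quad \frac s{\ell_3}<\frac\vartheta2,\quad \hat z_3\ell_3<\frac m2-3\alpha_*,\quad \hat z_1s<\frac{\kappa\alpha_*}4. \tag{10}$$

For the moment, treat $\sum_Ig_a\Delta p_a$ and $\sum_Jg_a\Delta p_a$ as *inputs* that we may choose. Equivalently, we choose $(u_1,u_2,u_3)$ subject to $\zeta_1+\zeta_3=\zeta_2$. A separate variable with $u=-1$, introduced in section 4, restricts each primal step to at most $\gamma$.

**Step 0.** The block does not move in the limit. We have $\nu\Delta p_a=-\lambda_a$, and $\nu u=0$ for the slacks $q_a$. Choose $\nu(u_1,u_2,u_3)=(0,\gamma,1)$. After the dual step the products are $(1-\alpha_z)\nu-\nu u_i$. Thus $\ell_3$ is the first to reach its lower bound in (4), at $(1-\alpha_z)\nu=1$. This gives
$$\hat z_3\ell_3=m/2,\qquad z_1=z_2=Q\bar z_a=\tau_1:=1,\qquad z_a=\lambda_a+\tau_1 .$$
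In each later step $k$ we have
$$z_a=\lambda_a+\tau_k,\qquad \Delta p_a=-\frac{\lambda_ap_a}{\lambda_a+\tau_k},\qquad \tau_{k+1}=(1-\alpha_z)\tau_k. \tag{11}$$

**Step 1.** Since $z_3=O(\mu)$, the equation $\zeta_1+\zeta_3=\zeta_2$ now means $u_1=u_2$. Choose $u=(0,0,B)$ with $B>2/m$ large. Then $\alpha_1=\gamma$, and $\ell_3$ is multiplied by $1+\gamma B$. As $\Delta z_3/z_3=2/m-1-B$, the dual step stops at $\hat z_3\ell_3=m/2$, with
$$\alpha_z=\frac{\gamma B}{(1+\gamma B)(B+1-2/m)}\in(0,1).$$

**Step 2.** Choose $u=(U,U,-2)$, where $1+U=(2/m+1)/\gamma$. Then $\alpha_2=\gamma/2$. The multipliers $z_1,z_2$ fall to order $\mu$ at $\alpha_z=1/(1+U)$. By (4) and (8), the new point satisfies
$$\hat z_3\ell_3=(1-\gamma^2)\frac m2,\qquad \hat z_2=\hat z_1+\hat z_3,\qquad \min\{\hat z_1\ell_1,\hat z_2\ell_2\}=\frac m2. \tag{12}$$
We still have $\ell_2/\ell_1=1-\gamma$, that is, $\omega=\omega_*$. Both $\hat z_3/\hat z_1$ and $s/\ell_3$ are $O(1/B)$.

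**Steps $3,\dots,T-1$.** Choose $u_1=-V$ and $\hat z_3\Delta\ell_3=2$, with $V$ large. The equation $\zeta_1+\zeta_3=\zeta_2$ gives $u_2=-V\hat z_1/\hat z_2+O(1)$ as $V\to\infty$. Hence $\alpha_k=\gamma/V$. The product $\hat z_3\ell_3$ increases by $2\gamma/V$ per step and stays below $m/2$. Since $\zeta_3=-\mu/\ell_3<0$, we have $\alpha_z=0$.

As $V\to\infty$ and then $B\to\infty$, each of these last steps multiplies both $\ell_1$ and $\ell_2$ by $1-\gamma$. At step $T$, therefore,
$$\omega\to\omega_*,\qquad \hat z_3\ell_3\to m/2-6\alpha_*,\qquad \hat z_1s\to m(2-\gamma)(1-\gamma)^{T-4}/4 .$$
We fix $T$, then $B$, then $V$, so that (10) holds. The planned inputs at step $T$ are
$$\textstyle\sum_Ig_a\Delta p_a=-3\kappa/(4\hat z_1),\qquad \sum_Jg_a\Delta p_a=2/\hat z_3. \tag{13}$$

### 3.3 Coefficient selection rule

We need coefficients that produce the planned inputs and then keep (13) approximately true for arbitrarily many short steps.

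Put $\Lambda=\lambda/(\lambda+\tau_3)\in(0,1)$ and $d_j(\Lambda)=\Lambda+(1-\Lambda)\tau_j/\tau_3$ for $j=1,2$. By (11), the value of $-\Delta p$ in step $k$ (of $-\nu\Delta p$ if $k=0$) for a variable of cost $\lambda$ is
$$\frac{\Lambda}{(1-\Lambda)d_1d_2}\,P_k(\Lambda), \tag{14}$$
where
$$P_0=\tau_3d_1d_2,\quad P_1=(1-\Lambda)d_2,\quad P_2=(1-\Lambda)(d_1-\alpha_1\Lambda),\quad P_3=P_2\,(d_2-\alpha_2\Lambda),$$
and $P_{k+1}=P_k\,(1-\alpha_k\Lambda)$ for $k\ge3$.

**Lemma 1** *Given real numbers $b_0,\dots,b_T$ and $\delta>0$, there are finitely many $\Lambda_a\in(0,1)$ and real $\tilde g_a$ such that $\sum_a\tilde g_aP_k(\Lambda_a)=b_k$ for $0\le k\le T$, and*
$$\Big|\sum_a\tilde g_aP_T(\Lambda_a)\prod_j(1-\alpha_j'\Lambda_a)-b_T\Big|\le\delta$$
*for every finite sequence $\alpha_j'\ge0$ with $\sum_j\alpha_j'\le1$.*

**Proof** At $\Lambda=0$ and $\Lambda=1$, the polynomial $d_2$ has values $(\tau_2/\tau_3,1)$, and $d_1-\alpha_1\Lambda$ has values $(\tau_1/\tau_3,1-\alpha_1)$. Since $\tau_1>\tau_2$, the polynomials $P_1,P_2$ are independent. Both vanish at $1$, while $P_0$ does not. For $k\ge3$, $P_k$ has degree exactly $k$. Hence $P_0,\dots,P_T$ is a basis of the polynomials of degree at most $T$.

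Define a linear functional $L$ on polynomials by $L(P_k)=b_k$ and $L=0$ on multiples of $\Lambda P_T$. The value $L(F)$ depends only on finitely many derivatives of $F$ at the roots of $\Lambda P_T$. Cauchy's estimates give $|L(F)|\le C\max_{|\Lambda|\le R_0}|F(\Lambda)|$ for some $R_0$.

Let $F=P_T\prod_j(1-\alpha_j'\Lambda)$. Then $L(F)=b_T$, and $|F(\Lambda)|\le|P_T(\Lambda)|\exp|\Lambda|$ in the complex plane. Let $F_D$ interpolate $F$ at $D>T$ distinct nodes $\Lambda_a\in(0,1)$. Hermite's remainder formula, on the circle of radius $2R_0+3$, gives $|F-F_D|\le C2^{-D}$ for $|\Lambda|\le R_0$, uniformly in the $\alpha_j'$.

Let $\tilde g_a$ be the value of $L$ on the Lagrange basis polynomial of $\Lambda_a$. Then $\sum_a\tilde g_aF(\Lambda_a)=L(F_D)=b_T+O(2^{-D})$. The equalities for $k\le T$ hold because interpolation reproduces $P_k$. •

We apply Lemma 1 once for $I$ and once for $J$, taking the planned inputs as the $b_k$. The tolerances are $\kappa/(8\hat z_1)$ and $\vartheta/(2\hat z_3)$, respectively. We obtain $g_a$ by dividing $-\tilde g_a$ by the positive prefactor in (14). To each of $I$ and $J$ we then add one index with $\lambda_a=0$, choosing its $g_a$ to make the coefficients sum to zero. This does not change the inputs.

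Call the resulting $(g,\lambda,\ell^\circ)$ the *planned data*. The actual block uses nearby rational data with all $\lambda_a>0$, preserving the two zero sums and (7).

## 4 Stalling of the Inner Iterations

Consider the direct product of the following programs:

- a *clock* variable $\chi\ge0$ with cost $1$;
- $r$ copies of the block with cost $\bar c$, called *active*;
- $r$ copies of the block with cost $K\bar c$, called *passive*.

The clock has multiplier $1$, so $\Delta z=0$ and $u=\mu/\chi-1$. It never restricts the dual step, and the inequality $\chi\ge\mu$ is preserved.

Start the inner iterations at a symmetric feasible point with
$$\nu\le\chi\le2\nu,\qquad |w_i/\nu-1|\le\eta_0\ \text{ in all blocks}. \tag{15}$$
We consider sequences of such instances along which
$$\nu\to\infty,\qquad\mu\to0,\qquad\text{and either } K\to0\ \text{ or }\ K/\nu^2\to\infty. \tag{16}$$

In this section, $C$ and $O(\cdot)$ may depend on the block and on $r$, but not on $\nu,\mu,K$. We write $o(1)$ for a quantity whose absolute value has an arbitrarily small upper limit along (16), provided that the data are close enough to the planned data, $N,Q$ are large enough, and then $\eta_0$ is small enough.

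We first locate the starting point. In an active block, $(x-e)^T(z-\bar c-\nu e)=0$. With (15), this gives
$$\sum_i(x_i-1)^2/x_i\le\eta_0\sum_i|x_i-1|/x_i+O(1/\nu),$$
so $x=e+o(1)$. The same argument applies to a passive block when $K\to0$.

When $K/\nu^2\to\infty$, weak duality gives $p=O(\nu/K)$ in a passive block. The equation $z_1+z_3=z_2$ and (15) then give $\ell=\ell^\circ+o(1)$, because $w_1/\ell_1-w_2/\ell_2+w_3/\ell_3$ is strictly decreasing in $t$ for fixed $w$.

Call a slack of a passive block *quiet*, unless it is a variable $p_a$ and $K/\nu^2\to\infty$. The next lemma shows that the passive blocks do not disturb the planned steps.

**Lemma 2** *Suppose that the passive slacks are within fixed factors of their starting values. Suppose also that the quiet products are within fixed factors of a common level $\tau\in[C^{-1},\nu]$. Then $u_i\to0$ and $\zeta_i\to0$ for the quiet slacks. For the others, $u_a\to-1$ and $\zeta_a/z_a\to1$.*

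*If, in addition, the quiet slacks have changed by factors $1+o(1)$ and have products $\tau(1+o(1))$, then eventually $\Delta z<0$ throughout the passive blocks.*

**Proof** If $K\to0$, the weights $z_i/x_i$ are of order $\tau$. Hence (2) gives $\Delta x=O((K+\mu)/\tau)$ and $\zeta=O(K+\mu)$, which proves all the claims.

Let $K/\nu^2\to\infty$. By (8), with cost $K\lambda_a$, we have $z_a=K\lambda_a+O(\nu)$. Thus $p_a$ is of order $\nu/K$ and $w_a$ is of order $\nu$. Since $\Delta x^T\Delta z=0$,
$$\sum_iw_iu_i^2\le\sum_i(\mu-w_i)^2/w_i=O(\nu),$$
and therefore $\Delta p=O(\nu/K)$. Solving $\zeta_1+\zeta_3=\zeta_2$ for $\Delta t$ shows that the quiet slacks have $u_i=O(\nu/K+\mu/\tau)$ and $\zeta_i=O(\nu^2/K+\mu)$.

Equation (8) now gives $\zeta_a-K\lambda_a\to0$. Hence $\zeta_a/z_a\to1$ and $u_a=\mu/w_a-\zeta_a/z_a\to-1$. Under the additional hypothesis,
$$\Delta z_a=-Q\bar z_a+g_az_{[a]}/N+o(1)=-\tau(1+o(1))<0 .$$
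For the quiet slacks, $\Delta z_i<0$ because $\zeta_i\to0$ and $z_i\ge C^{-1}$. •

**Lemma 3** *In the first $T$ iterations the first primal trial is accepted. The step-sizes and the active values $p_a,z_a,\ell_i$ reached by these iterations differ from the planned ones by $o(1)$. So do $\hat z_1,\hat z_2,\hat z_3$ at step $T$. In particular, (10) holds.*

**Proof** We use induction on the step. Regard (9) as a linear system for $(\Delta p,\Delta t)$. In step 0, multiply the unknowns by $\nu$. From step 3 on, divide the last equation by $\mu$. The coefficients then differ by $o(1)$ from those of the planned system. That system is triangular with non-zero diagonal, since its equations for $\Delta p$ do not involve $\Delta t$. By Lemma 1 it produces exactly the planned inputs. The directions therefore agree up to $o(1)$.

The clock has $u\to-1$, and the passive slacks have $u\to0$ or $u\to-1$ by Lemma 2. Hence the first trial is the planned step up to $o(1)$. The left side of (3) is $O(\mu)$, while the clock contributes at least $\nu/C$ to the right side. The trial is accepted.

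In steps 0, 1 and 2, all components of $\Delta z$ are non-positive, except that of the active $\ell_3$ in step 2. Its product stays below $m\mu/2$ up to the planned dual step. Thus the upper bounds in (4) play no role. At the planned dual step, the only products that approach their lower bounds are those of the active $\ell_3$ in steps 0 and 1, and of the active $\ell_1,\ell_2$ in step 2. This determines $\alpha_z$ up to $o(1)$, and gives $(1-\alpha_z)\nu=1+o(1)$ in step 0. The quiet products become $\tau_{k+1}+o(1)$, so Lemma 2 applies again.

After steps 0 and 1, the equality $\hat z_3\ell_3=m/2$ is exact. After step 2, the first equation of (12) holds up to $o(1)$ and the other two are exact. They determine $\hat z_1,\hat z_2,\hat z_3$ continuously. In steps $3,\dots,T-1$, the strict inequalities $\zeta_3<0$ and $\hat z_3\ell_3^+<m/2$ give $\alpha_z=0$ exactly. •

After step $T$, the slacks $\ell_1,\ell_2$ may become as small as order $\mu$, and the last term of (9) must be retained. For $S=I,J$, define
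$$f_S=\sum_{a\in S}\frac{g_a}{W_a}\Big(-\lambda_a+\frac\mu{p_a}-\frac{\mu Q}{q_a}\Big),\qquad h_S=\sum_{a\in S}\frac{g_a^2}{NW_a}.$$
Put $Y=\hat z_1\Delta s$, $Y_i=\hat z_i\Delta\ell_i$, $E=\mu\hat z_1h_I/s$ and $E'=\mu\hat z_3h_J/\ell_3$. Since $\zeta_i=\mu(1-Y_i)/\ell_i$, equations (6), (8) and (9) give, exactly,
$$\begin{aligned}
&\frac{1-Y_1}{1+\omega}-\frac{1-Y_2}{1-\omega}+\frac s{\ell_3}(1-Y_3)=0,\\
&Y=\hat z_1f_I+E\,\Xi,\qquad \Xi:=\frac{1-Y_1}{1+\omega}+\frac{1-Y_2}{1-\omega},\\
&Y_2=(1+\hat z_3/\hat z_1)(2Y-Y_1),\\
&Y_3=\hat z_3f_J+E'(1-Y_3)+(\hat z_3/\hat z_1)(Y_1-Y).
\end{aligned} \tag{17}$$

**Lemma 4** *There is $C_\gamma$ such that the following holds for all sufficiently small $\vartheta$, depending only on $\gamma$. Suppose that $\big||\omega|-\omega_*\big|\le\delta_*$ and that*
$$\hat z_3/\hat z_1,\quad s/\ell_3,\quad |\hat z_1f_I|,\quad |\hat z_3f_J-2|,\quad E,\quad E'$$
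*are all at most $\vartheta$. Then $Y_3,\Xi\in(1,3)$, the larger of $\ell_1,\ell_2$ decreases, and the smaller increases. The step $\alpha$ that multiplies the larger by $1-\gamma$ satisfies*
$$\gamma\hat z_1s\le\alpha\le C_\gamma\hat z_1s,\qquad \alpha|u_1|,\ \alpha|u_2|\le C_\gamma,\qquad \big||\omega^+|-\omega_*\big|\le\delta_* .$$

**Proof** When the six small quantities vanish, (17) is non-singular. Its solution is $Y=0$, $Y_1=-\omega$, $Y_2=\omega$, $Y_3=2$, with $\Xi=2$. The range of $\omega$ is compact and excludes $0$ and $\pm1$. In general these values therefore hold up to $O(\vartheta)$, with constants depending only on $\gamma$. It follows that
$$\alpha=\gamma\hat z_1s\,\frac{1+|\omega|}{|\omega|+O(\vartheta)},\qquad s^+=s(1+O(\vartheta)),$$
which gives the bounds on $\alpha$ and $\alpha|u_i|$. The larger slack becomes $(1-\gamma)(1+|\omega|)s$, so
$$|\omega^+|=\gamma-(1-\gamma)|\omega|+O(\vartheta).$$
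The affine map on the right has fixed point $\omega_*$ and slope $-(1-\gamma)$. The last claim holds once the error is at most $\gamma\delta_*$. •

We fix such a $\vartheta$, with $C_\gamma\vartheta\le\gamma/4$. We can now show that the oscillation of Lemma 4 persists.

**Theorem 1** *There are a rational block and $\eta_0>0$ with the following property. For every $r$ there is $C$ such that, eventually along any sequence satisfying (15) and (16), at least $1/(C\mu)$ inner iterations are performed. During these iterations $\chi\ge\nu/C$, and the first primal trial satisfies (3) strictly.*

**Proof** Let $s_T$ and $p_a^T$ be the values at step $T$. Let $h_*$ be $3/4$ of the value of $h_I$ there, and put $s_*=2\mu\hat z_1h_*/\vartheta$. We prove the following statements by induction, for $T\le k\le1/(C_1\mu)$ with $C_1$ large:

(a) the multipliers have not changed since step $T$, and $\sum_{j=T}^{k-1}\alpha_j\le\alpha_*$;

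(b) $s_*\le s\le2s_T$ and $\big||\omega|-\omega_*\big|\le\delta_*$;

(c) $\hat z_3\ell_3$ has increased since step $T$ by an amount between $0$ and $3\sum_{j=T}^{k-1}\alpha_j$;

(d) $p_a=p_a^T\prod_{j=T}^{k-1}(1-\alpha_j\Lambda_a)+o(1)+O(k\mu)$, uniformly in $k$;

(e) the passive slacks have satisfied $|u_i|\le2$ in every step since $T$.

They hold at $k=T$. Suppose that they hold up to step $k$.

*Lemma 4 applies.* We have $f_S=-\sum_Sg_a\Lambda_ap_a+o(1)$. By (d), (13), Lemma 1 and Lemma 3,
$$-\kappa\le\hat z_1f_I\le-\kappa/2,\qquad |\hat z_3f_J-2|\le\vartheta. \tag{18}$$
Since $\alpha_*\le1/12$, we have $p_a/p_a^T\in[0.9,1.1]$, and hence $h_I\in[h_*,2h_*]$. Thus $s\ge s_*$ gives $E\le\vartheta$. Also $E'=O(\mu)$. The remaining hypotheses follow from (10), (b) and (c).

*The step $\alpha$ of Lemma 4 is the first trial.* By (10) and (b), $\alpha\le\gamma/4$. By (a) and (e), Lemma 2 applies. It gives (e) for the present step, so neither the passive blocks nor the clock restrict $\alpha$. Moreover, $\alpha(\zeta_1+\zeta_2)=\alpha\mu\Xi/s=O(\mu)$ and $\zeta_3=O(\mu)$. Equation (9) therefore gives
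$$\alpha\Delta p_a=-\alpha\Lambda_ap_a+\alpha\,o(1)+O(\mu). \tag{19}$$
Hence $p_a$ and $q_a$ do not restrict $\alpha$ either.

*The trial is accepted.* All $\alpha u_i$ lie in $[-\gamma,C]$, so the left side of (3) is at most $C\mu$. We have $\chi\ge(1-\gamma)^T(1-\alpha_*)\nu$ and $\alpha\ge\gamma\hat z_1s_*\ge\mu/C$. The clock thus contributes at least $\mu\nu/C$ to the right side. Since $\nu\to\infty$, (3) holds strictly.

*The statements are preserved.* By (17) and (18), each step since $T$ satisfies
$$s^+\le s-\alpha\kappa/(2\hat z_1)+C\mu .$$
Summation gives $s^+\le2s_T$ and $\sum_{j=T}^k\alpha_j\le4\hat z_1s_T/\kappa<\alpha_*$. If $s\ge s_*/(1-\gamma)$, then $s^+\ge(1-\gamma)s\ge s_*$. Otherwise $E>\kappa$, so $Y>0$ and $s^+>s$. Together with Lemma 4, this proves (b).

Statement (c) follows from $1<Y_3<3$, and (d) follows by summing the errors in (19). Finally, $\hat z_3\ell_3^+<m/2$ by (10) and (c), while $Y_3>1$ gives $\zeta_3<0$. Hence $\alpha_z=0$, which completes (a).

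Throughout, $\chi\ge\nu/C$, so the test ending the inner iterations fails. The smallness required of the $o(1)$ terms depends only on the planned data. We may therefore fix the block and $\eta_0$ independently of $r$. •

## 5 Worst-Case Complexity

### 5.1 Lower bound

Fix the block of Theorem 1 and a large $r\ge\eta_0^{-2}$. The example is the product of a clock and $2r$ blocks, with cost
$$c=(1,\tilde c),\qquad \tilde c=(\underbrace{\theta_1\bar c,\dots,\theta_1\bar c}_r,\ \underbrace{\theta_2\bar c,\dots,\theta_2\bar c}_r). \tag{20}$$
Only the small numbers $\theta_1>\theta_2>0$ will depend on $\varepsilon$. We start from the feasible point
$$x=e,\qquad z=e+(0,\tilde c),\qquad \mu^0=1. \tag{21}$$

We first study the *model run*, in which $\tilde c=0$ and the final stopping test is omitted. The blocks stay at $x=e$, and one iteration sets all their products to $\mu$. The ratio $\xi=\chi/\mu$ obeys
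$$\xi^+=\max\{1,(1-\gamma)\xi\}. \tag{22}$$
There is no backtracking, because the clock has $1+\alpha u\ge1/\xi$, so that $\mu\psi(\alpha u)\le\alpha\chi u^2/2$.

We take $r$ large enough for two further properties. First, $n>500$, so every outer iteration with $l\ge1$ contains an inner iteration. Second, the first term in (5) is the smaller one as long as $\mu^l\ge10^{-4}$. The corresponding parameters are products of powers of $0.95$ and $0.85$, so none equals $10^{-4}$.

Write $\bar\mu^l$ for the model parameters and $k_l$ for the counter at the end of outer iteration $l$. Once an inner iteration has been made, the tests compare $\xi-1$ with $\eta$ and with $0.1\eta$.

**Lemma 5** *For large $l$ the model run satisfies*
$$\bar\mu^l/\bar\mu^{l+1}\ge0.95^{-k_l}/C,\qquad k_{l+1}\le Ck_l,\qquad \log(1/\bar\mu^{l+1})\le Ck_l .$$
*For almost every $\eta\in(0,1)$ there is $C_\eta$ such that every comparison of $\xi-1$ with $\eta$ or $0.1\eta$, made at counter value $k$, has a margin of at least $0.99^k/C_\eta$.*

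**Proof** Put $R_l=\bar\mu^l/\bar\mu^{l+1}$. At the end of an outer iteration, $1\le\xi<2$. Hence (5) gives
$$0.95^{-k_l}/C\le R_l\le C\,0.85^{-k_l}.$$
By (22), $k_{l+1}-k_l=\log R_l/\log(1/(1-\gamma))+O(1)$, and this difference is at least one. Thus $k_l$ eventually grows between two geometric rates, uniformly in $\eta$. The three estimates follow.

Let $\mathcal V_k$ be the set of values of $\xi-1$ compared at counter $k$, over all $\eta\in(0,1)$. Such a value is determined by the earlier $k_l$ and the branches taken in (5). There are $O(\log(k+2))$ earlier outer iterations, so $|\mathcal V_k|\le\exp(O(\log^2(k+2)))$.

The values of $\eta$ for which $\eta$ or $0.1\eta$ lies within $0.99^k$ of $\mathcal V_k$ have measure at most $22|\mathcal V_k|\,0.99^k$. These measures are summable. The claim follows from the Borel–Cantelli lemma, after removing the countably many $\eta$ that give an exact tie. •

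The margins allow us to choose $\tilde c$ from the model run without changing any of its early decisions.

**Lemma 6** *Let $\eta$ be as in Lemma 5. Let $l\to\infty$ and $0.99^{-k_l}\|\tilde c\|/\bar\mu^l\to0$. Omit the final stopping test. Then eventually the run from (21) makes the same decisions as the model run through outer iteration $l$, and $\mu^j/\bar\mu^j\to1$ uniformly for $j\le l+1$.*

**Proof** In this paragraph and the next, vectors are restricted to the blocks. Put $\epsilon=\|\tilde c\|/\mu$, and let $\tilde\mu\ge\mu$ be the parameter used in the preceding inner iteration, initially $1$. We claim that, while $\epsilon$ is small,
$$\|x-e\|\le2\epsilon,\qquad \|w-\tilde\mu e\|\le8\|\tilde c\|. \tag{23}$$
This holds at (21) and survives a reduction of $\mu$. Let $\Pi$ be the orthogonal projector onto $\ker A$. Since $\Pi e=0$, equations (2) and (23) give
$$\Delta x=-(\mu/\tilde\mu)\,\big(x-e+\Pi\tilde c/\mu+O(\epsilon^2)\big).$$
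Thus $x^+-e$ is a convex combination of $x-e$ and a vector of norm at most $\epsilon+O(\epsilon^2)$. The products $x_i^+\zeta_i=(1+\alpha u_i)(\mu-w_iu_i)$ differ from $\mu e$ by at most $(6+O(\epsilon))\|\tilde c\|$ in norm. Hence $\alpha_z=1$, and (23) is preserved.

The blocks do not restrict the first trial. They satisfy (3) term by term, since $u=O(\epsilon)$, $w_i\ge\mu(1-O(\epsilon))$ and $\rho<1/2$. Consequently (22) remains exact.

Suppose that the decisions have agreed so far. At a barrier reduction, (23) changes the ratio given by (5) by a relative error $O(\epsilon)$. Without this error, the reduction replaces $\xi$ by
$$\xi\big/\min\{\phi,\ 0.01\phi^{k+j\sigma}\sqrt{n-1+\xi^2}\}.$$
This map and (22) are non-expansive in $\log\xi$. Since the barrier parameters decrease at least geometrically, the accumulated errors in $\log\xi$ and $\log\mu$ are $O(\|\tilde c\|/\bar\mu^l)$. The same bound holds for the errors in the tested quantities $\|w-\mu e\|/\mu$ after an inner iteration. These errors are below the margins of Lemma 5. The tests made before the first inner iteration, and the comparison with $10^{-4}$, have fixed margins. The next decision therefore agrees too. •

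**Theorem 2** *Assume B1 and B2. There is a fixed rational polyhedron such that, for almost every $\eta\in(0,1)$, the following holds with some $a>0$. For every sufficiently small $\varepsilon$ there is a cost (20), of bit length $O(\log(1/\varepsilon))$, for which the algorithm started at (21) performs at least*
$$\exp(\varepsilon^{-a})$$
*iterations, each with objective error greater than $\varepsilon$. The initial centrality error $\|w-\mu^0e\|$ tends to zero with $\varepsilon$.*

**Proof** Let $l$ be the largest index with $\bar\mu^{l+1}\ge\sqrt\varepsilon$, and put $R=\bar\mu^l/\bar\mu^{l+1}$. Lemma 5 gives $k_l\ge\log(1/\varepsilon)/C$. Hence, for some $a>0$,
$$\varepsilon^{-3a}\le R\le\varepsilon^{-1/2}.$$
Choose powers of two $\theta_1$ and $\theta_2$ within a factor $2$ of
$$\bar\mu^{l+1}R^{1/2}\qquad\text{and}\qquad\bar\mu^{l+1}R^{-1/8},$$
respectively. They have $O(\log(1/\varepsilon))$ bits. Since $\|\tilde c\|/\bar\mu^l=O(R^{-1/2})=O(0.95^{k_l/2})$ and $\sqrt{0.95}<0.99$, Lemma 6 applies. In particular $\|\tilde c\|\to0$.

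At the end of any outer iteration $j$ we have $\mu^j\le\chi\le2\mu^j$. Each block product occurs at least $r$ times, so $|w_i/\mu^j-1|\le r^{-1/2}\le\eta_0$. Thus the next outer iteration starts, after rescaling, at a point satisfying (15).

*Outer iteration $l+1$.* Divide the costs, the multipliers and $\mu$ by $\theta_1$, and rescale the clock to cost $1$. The first $r$ blocks are active. Up to constant factors,
$$\nu=R^{1/2},\qquad\mu=R^{-1/2},\qquad K=R^{-5/8}.$$
Theorem 1 gives at least $\sqrt R/C$ iterations. When this outer iteration ends, (5) yields
$$\mu^{l+2}\le C\,0.95^{\sqrt R/C}\,\mu^{l+1}.$$

*Outer iteration $l+2$.* Now rescale by $\theta_2$, so that the last $r$ blocks are active. Up to constant factors, $\nu=R^{1/8}$ and $K=R^{5/8}$, whence $K/\nu^2\to\infty$. Also
$$\mu\le CR^{1/8}\,0.95^{\sqrt R/C}.$$
Theorem 1 gives at least $\exp(\sqrt R/C)\ge\exp(\varepsilon^{-a})$ iterations.

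The optimal value is $0$, and $c^Tx\ge\chi$. Before outer iteration $l+2$ we have $\chi\ge\mu^{l+1}$. During the iterations counted in it, $\chi\ge\mu^{l+1}/C$. The objective error is therefore at least $\sqrt\varepsilon/C>\varepsilon$.

It remains to exclude an earlier stop. At the outer iterates, $x$ is bounded, $e^Tz=x^Tz+c^T(e-x)$ is bounded, and hence $y$ is bounded. The first stopping test has residual $\|\tilde c\|\ge\sqrt\varepsilon/C$. For $1\le j\le l+2$, the residual before outer iteration $j$ is at least $\chi-\mu^j\ge0.05\mu^{j-1}\ge\sqrt\varepsilon/C$. All these tests fail for small $\varepsilon$. •

**Remark 1** *The restriction on $\eta$ is used only to predict the early barrier parameters. If (21) is used with $\mu^0=\sqrt\varepsilon$, the same two applications of Theorem 1, with $R=\varepsilon^{-1/2}$, give the iteration bound for every $\eta\in(0,1)$. The start is then no longer matched to $\mu^0$.*

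The convergence theory of [1] assumes positive definite Hessians and a non-degenerate solution. These hypotheses do not remove the lower bound.

**Corollary 1** *In Theorem 2, fix $\varepsilon$ and add $\frac\delta2\|x-e\|^2$ to the objective. For all sufficiently small $\delta>0$, the algorithm with exact Hessians still performs $\exp(\varepsilon^{-a})$ iterations with objective error greater than $\varepsilon$. The unique solution satisfies linear independence of the active constraints, strict complementarity and second order sufficiency.*

**Proof** For small $\delta$, the solution is $\chi=0$, $p=0$, $t=0$. The active constraints are independent coordinates on the feasible affine space, and their multipliers are close to their positive costs. Together with strong convexity, this gives the three regularity properties.

Let $(\chi_\mu,z_\mu)$ be the central point of the perturbed clock. Its Newton equations give
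$$\Delta z=-(z-z_\mu)\frac{z+\delta\chi_\mu}{z+\delta\chi},\qquad z+\Delta z-z_\mu=\delta(\chi+\Delta\chi-\chi_\mu).$$
Both $\chi_\mu$ and $z_\mu$ decrease when $\mu$ does. By induction, $\chi\ge\chi_\mu\ge\mu$, $z\ge z_\mu$ and $\Delta z\le0$. The clock therefore still never restricts the dual step.

In the iterations covered by Lemma 6 and Theorem 1, the acceptance and termination decisions are strict. The dual step is continuous there: it is either a full step landing strictly inside the box, or it is determined by block components with $\Delta z_i\ne0$. Hence these finitely many iterates depend continuously on $\delta$ and on their starting point.

Suppose that the conclusion fails along a sequence $\delta\to0$. By continuity, the first stall still occurs. Outer iteration $l+1$ must then end within $\exp(\varepsilon^{-a})$ iterations, since $\chi\ge\mu^{l+1}$ throughout it. During it, monotonicity of the merit function and (4) keep $x,z$ in a compact subset of the positive orthant. The vector $z+A^Ty-c$ is a convex combination of $0$ and vectors $\delta(x+\Delta x-e)$, so it is $O(\delta)$.

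Pass to a subsequence on which the end points and $\mu^{l+2}$ converge. The latter limit is positive, because $k$ is bounded. The limit point is feasible for the linear program and satisfies the hypotheses of the second application of Theorem 1. By continuity the second stall also occurs, which is a contradiction. •

We make no claim about the bit length of $\delta$.

### 5.2 Upper bound

We now show that two exponentials suffice. From here on, constants depend only on the fixed parameters of the algorithm. The main difficulty is to control the multipliers, since (4) need not keep the products within a fixed box.

**Lemma 7** *Let the inner iterations for (1) start at a feasible point with $\mu/R\le w_i\le R\mu$ for all $i$, and put $P=nRM/m$. They end after at most $CP^{13}$ steps.*

**Proof** Rescale so that $\mu=1$ and the central point is $x=z=e$. Feasible points satisfy $(x-e)^T(z-e)=0$. Hence
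$$G:=\Phi(x)-\Phi(e)=\sum_i(x_i-1-\log x_i)\le\sum_i(w_i-1-\log w_i).$$
Initially $G\le nR$, and $G$ never increases. Thus $x_i\le4nR$, and (4) gives $z_i\ge1/(8P^2)$ at all iterates.

Put $d^2=\sum w_iu_i^2$, and let $\delta_k$ be the decrease of $G$ in step $k$. By (3), $\alpha\ge C^{-1}\min\{1,1/\|u\|,d^2/\|u\|^2\}$. Therefore
$$\delta_k\ge\rho\alpha d^2\ge C^{-1}\min\{1,\ d^2,\ d^4/\|u\|^2\}. \tag{24}$$

*Growth of the multipliers.* Let $\Theta=\sum_i\max\{0,\log(m/(2w_i))\}$. Initially $\Theta\le P$, and no term of $\Theta$ increases in a dual step. Since $\sum\psi(\alpha u_i)\le\delta_k/\rho$ and $\psi(v)\ge v^2/2$ for $v<0$, a primal step increases $\Theta$ by at most $C\sqrt{n\delta_k}$. If $\delta_k'$ is the decrease of $\Theta$ in the dual step, it follows that
$$\sum_{j<k}\delta_j'\le P+CP\sqrt k. \tag{25}$$

Let $D=e^T(z^+-z)$. Orthogonality gives $D=x^T(z^+-z)=(x^+)^T(z^+-z)$, so $D\le2Mn$ by (4). Suppose that $D>0$ and $e^Tz\ge3n$. Then $x^Tz=e^Tx+e^Tz-n\ge2n$, and
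$$D=\alpha_z\Big(n-x^Tz-\sum_iw_iu_i\Big)\le\alpha_z\big(d\sqrt{x^Tz}-x^Tz/2\big).$$
Consequently $d^2>1/2$ and $D\le\alpha_zd^2/2$.

If $\|u\|_\infty\le8d^2/m$, then (24) gives $\delta_k\ge m^2/(Cn)$, and so $D\le CP^2\delta_k$.

Otherwise some index has $|u_i|>8d^2/m$. Then $w_i|u_i|<m/8$ and $w_i<m^2/(64d^2)$. It follows that
$$x_i^+z_i<m/4,\qquad \Delta z_i/z_i=(1-w_i-w_iu_i)/w_i\ge d^2 .$$
Thus $z_i^+/z_i\ge1+D$, and $\delta_k'\ge\log(1+\min\{1,D\})\ge D/(4Mn)$.

In both cases $D\le CP^2\delta_k+4P\delta_k'$. Initially $e^Tz\le2P$, and a step from $e^Tz<3n$ ends below $5P$. Summing and using (25), we obtain at step $k$
$$e^Tz\le CP^3\sqrt{k+1}. \tag{26}$$

*Decrease of the merit function.* Put $S=\sum(1-x_i)^2/x_i=\nabla\Phi^T(x-e)$. By convexity $S\ge G$. By (2),
$$S=\sum_iz_iu_i(1-x_i)\le d\sqrt{z_{\max}S},$$
so $d^2\ge S/z_{\max}$. Also $x_i\ge1/(S+2)$ and $\|u\|^2\le d^2/w_{\min}$. Substitution in (24), with (26), gives
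$$\delta_k\ge\frac{\min\{1,G\}}{CP^5\sqrt{k+1}}\ge\frac G{CP^6\sqrt{k+1}} .$$
After $k$ steps, therefore, $G\le P\exp(-\sqrt k/(CP^6))$.

*Termination.* For small $G$ we have $\|x-e\|\le C\sqrt G$. The identity $d^2=\sum(1-x_i)u_i$ gives $\|u\|\le\|x-e\|/w_{\min}$. Both $w_{\max}$ and $1/w_{\min}$ are then bounded by fixed polynomials in $P$ and $k$. At $k=\lceil C_1P^{13}\rceil$, with $C_1$ large, the vector with entries
$$x_i^+\zeta_i=(1+\alpha u_i)(1-w_iu_i)$$
is consequently within $\min\{\eta,1/2\}$ of $e$. The full dual step satisfies (4), and the inner iterations end. •

**Theorem 3** *Assume B1 and B2, and let $0<\varepsilon\le1/2$. Start the algorithm on (1) with $\mu^0=1$, at a feasible point with $1/2\le w_i\le2$.*

*(i) It stops within $\exp(C(n/\varepsilon)^C)$ iterations.*

*(ii) If the value given by (5) is replaced by $\mu^l/10$ whenever it is smaller than $\mu^l/10$, it stops within $Cn^{13}\log(n/\varepsilon)$ iterations.*

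**Proof** Outer iteration $l\ge1$ starts with $(1-\eta)\mu^{l-1}\le w_i\le2\mu^{l-1}$. Lemma 7 applies with $R\le C\mu^{l-1}/\mu^l$, and B2 gives $P\le CnR^3$. For $l=0$ it applies with $R=2$.

The residual in the stopping test is at most $2\sqrt n\,\mu^{l-1}$. Outer iteration $l\ge1$ is therefore performed only if $\mu^{l-1}>\varepsilon/(2\sqrt n)$. Hence there are $O(\log(n/\varepsilon))$ outer iterations. Under the modification in (ii), $R\le C$ in each of them, which proves (ii).

For the original rule, all outer iterations but the last have $R\le C\sqrt n/\varepsilon$. The last one thus starts with $k\le C(n/\varepsilon)^C$. By (5), it has $R\le C\,0.85^{-k}$. One more application of Lemma 7 proves (i). •

## 6 Summary and Conclusions

Under B1 and B2, for almost every centrality tolerance and in a suitable fixed dimension, the worst-case iteration count $\mathcal N(\varepsilon)$ of the algorithm of [1] on linear programs with feasible, well-centred starts satisfies
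$$\log\log\mathcal N(\varepsilon)=\Theta(\log(1/\varepsilon)).$$
The lower bound survives a perturbation that makes the problem strongly convex and non-degenerate. It comes from the interaction of two rules. The dual step-size rule can make a large barrier reduction expensive, and the barrier rule places that expense in the exponent of the next reduction. Limiting each reduction to a constant factor gives a polynomial bound for linear programs with such starts.

The construction is an existence proof in exact arithmetic. Its dimension depends on $\gamma$, $m$ and $\sigma$ and has not been optimized. The exponents in Theorems 2 and 3 do not match, and their exact value remains open.
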